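\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\mathrm T}}
\newtheorem{assumption}{A\!\!}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Confidence Bands for Band-Limited Functions in High Dimension: Noise-Free Sample Complexity with Exact, Approximate and Missing Sampling Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum-norm confidence envelopes (MiNCE) are simultaneous, finite-sample confidence bands for a function whose spectrum lies in a box and whose square is at most a known multiple of the input density. They use that density through its values at the sampled inputs, which we call weights. We ask how many noise-free observations any band based on such data needs in $d$ variables, in the worst case over functions and densities, to shrink the a priori half-width to a sufficiently small fixed fraction. There are three regimes. With exact weights, order $d$ observations are necessary, and a closed-form band shows that they suffice, while MiNCE can need exponentially many. With weights that are correct only up to a fixed factor greater than one, the sample complexity is $\exp(\Theta(d^{1/4}\ln^{3/4}d))$, where the admissible fraction depends on the factor. Without weights it is $\exp(\Theta(d))$. The exponent $1/4$ comes from the simple zeros of the sinc kernel.
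\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{egression} models used in signal processing and control often have to come with a guarantee. A {\em simultaneous confidence band} provides one: with a prescribed probability, it contains the whole graph of the unknown function. Its value depends on how much data it needs to become narrow. For nonparametric classes, this amount typically grows exponentially with the number of input variables.

For {\em band-limited} functions, Cs\'aji and Horv\'ath developed bands with nonasymptotic coverage \cite{ch22,ch23}, and recently proved that these {\em Minimum-Norm Confidence Envelopes} (MiNCE) are strongly uniformly consistent \cite{mince}. Their model links the target $f_*$ to the input density $h_*$ by the condition $f_*^2\le\varrho\,h_*$, and it takes $h_*$ as known. They regard the latter as a mild requirement, since an estimate could be plugged in, and they leave convergence rates and estimated densities for future work. Their analysis keeps the dimension $d$ fixed. Related results pay for the dimension through a volume. The random sampling inequalities of Bass and Gr\"ochenig \cite{bg} use at least as many samples as the volume of the cube on which the function is concentrated, and a similar count appears in band-limited density estimation \cite{agarwal}.

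Known sampling probabilities can remove such costs for a {\em single} linear functional. This is the principle of the Horvitz--Thompson estimator \cite{ht} and of its truncated versions \cite{ionides}. It underlies dimension-free integration in kernel spaces \cite{hinrichs} and inner product estimation from length-squared samples \cite{tang}. Robins and Ritov \cite{rr} showed, in models without smoothness, that the advantage disappears when the probabilities are unknown. Their work is the closest conceptual predecessor of ours. For {\em uniform} approximation, Kunsch \cite{kunsch} broke the curse of dimensionality in certain periodic kernel spaces, using random linear functionals rather than function values.

In this paper, we determine how the sample complexity of simultaneous bands depends on $d$ in the noise-free model of \cite{mince}. The goal is to reduce the a priori half-width by a factor $\eps$. As in MiNCE, the density enters through its values at the sampled inputs, the {\em weights}. For large $d$ and $1/d\le\eps\le\eps_0$, where $\eps_0$ depends on the accuracy of the weights, we prove the following.
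\begin{enumerate}
\item {\em Exact Weights}: A closed-form band needs only $O(d\,\eps^{-2}\ln(1/\eps))$ observations, whatever the density. This is optimal up to the logarithm. In contrast, MiNCE can remain uninformative with $o(2^{d/2})$ observations.
\item {\em Approximate Weights}: If the weights are correct up to a fixed factor $\Gamma>1$, the logarithm of the sample complexity has the exact order $d^{1/4}(\ln d\cdot\ln(1/\eps))^{3/4}$. Thus, no method with polynomially many observations improves on the error floor of the plug-in approach by more than a constant factor, for $\Gamma$ near one.
\item {\em Missing Weights}: If no weights are given, the logarithm of the sample complexity has the exact order $d$.
\end{enumerate}

The main difficulty in the lower bounds is that the targets are entire functions observed without error. They cannot be perturbed locally, as in \cite{rr}, and one real output could in principle identify any member of a finite family. We therefore construct exactly band-limited random functions that act as noise. In the second regime, the order of the sample complexity measures how far this imitation can go.

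\section{Band-Limited Functions and Their Kernels}

\subsection{Paley--Wiener Spaces}
Let $\CH$ be the space of real functions in $L^2(\RR^d)$ whose Fourier transform is supported in $\prod_j[-\eta_j,\eta_j]$, with the $L^2$ norm $\|\cdot\|$. After rescaling the coordinates, we may assume $\eta_j=\pi$. The reproducing kernel is then
\[
k(x,z)=k_z(x)\doteq\prod_{j=1}^d s(x_j-z_j),\qquad s(t)\doteq\frac{\sin\pi t}{\pi t}.
\]
We write $|\cdot|$ for the Euclidean norm. By Plancherel's theorem, for $f\in\CH$,
\begin{equation}\label{eq:rep}
f(z)=\int f\,k_z,\qquad \|k_z\|=1,\qquad \|k_z-k_{z'}\|\le\tfrac{\pi}{\sqrt3}|z-z'|\le 2|z-z'|.
\end{equation}
The space $\CH$ is the $d$-th tensor power of the univariate space $\CH_1$. For each $t$, the functions $s(\cdot-j-t)$, $j\in\mathbb Z$, form an orthonormal basis of $\CH_1$. Hence
\begin{equation}\label{eq:shannon}
\sum_{j\in\mathbb Z}u(j+t)^2=\|u\|^2,\qquad u\in\CH_1 .
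\end{equation}
The function $s^2$ is a probability density with $\int s(t)^2e^{-2\pi \mathrm{i}\xi t}dt=(1-|\xi|)_+$. It follows that
\begin{equation}\label{eq:moments}
\int s^4=\tfrac23,\qquad \iint s(t)^2s(t')^2s(t-t')^2\,dt\,dt'=\tfrac12 .
\end{equation}
We also use the unit vector $b\doteq s(\cdot-1)$, which is orthogonal to $s$ and vanishes at $0$, and the ratio
\[
\psi(t)\doteq b(t)/s(t)=t/(1-t).
\]

\subsection{Minimum-Norm Envelopes}
Given inputs $x_1,\dots,x_n$ and an output vector $y$, let $K$ be the Gram matrix and $\mathbf k_x\doteq(k(x,x_i))_{i\le n}$. The minimum-norm interpolant is $\hat f_n(x)=\mathbf k_x\tr K^{-1}y$, and its squared norm is $\hat\kappa_n=y\tr K^{-1}y$. The noise-free MiNCE interval at $x$ is \cite{mince}
\begin{equation}\label{eq:mince}
\hat f_n(x)\pm\sqrt{(1-\mathbf k_x\tr K^{-1}\mathbf k_x)(\kappa_n-\hat\kappa_n)},\qquad
\kappa_n\doteq\frac1n\sum_{i=1}^n\frac{y_i^2}{h_*(x_i)}+\varrho\sqrt{\frac{\ln(1/\alpha)}{2n}},
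\end{equation}
where $\alpha$ is the risk probability. Only the values $h_*(x_i)$ of the density are used.

\section{Confidence Bands in High Dimension}

\subsection{Data Generation and Main Assumptions}
We observe triples $(x_i,y_i,w_i)$, $i=1,\dots,n$. The constants $\varrho>0$ and $\Gamma\in[1,\infty]$ are known.

\begin{assumption}\label{a1}
The inputs are i.i.d.\ with a density $h_*>0$, and $y_i=f_*(x_i)$.
\end{assumption}
\begin{assumption}\label{a2}
The weights are $w_i=w_*(x_i)$, where $w_*$ is an unknown measurable function with $h_*/\Gamma\le w_*\le\Gamma h_*$. If $\Gamma=\infty$, no weights are observed.
\end{assumption}
\begin{assumption}\label{a3}
The target satisfies $f_*\in\CH$ and $f_*^2\le\varrho\,h_*$.
\end{assumption}

It suffices that the inequalities hold almost everywhere, since $h_*$ and $w_*$ can be changed on a null set. For $\Gamma=1$, these are the noise-free data used in \eqref{eq:mince}. A finite $\Gamma>1$ describes a plug-in density with a guaranteed relative error, in the spirit of the sensitivity model of Tan \cite{tan}.

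\subsection{Objective: Sample Complexity}
By A\ref{a3}, $\|f_*\|^2\le\varrho$. So $|f_*|\le\sqrt{\varrho\,k(0,0)}$ is known before any data are seen, and this bound is attained. We measure half-widths in units of this a priori bound, which is the {\em normalized error criterion} of \cite{nw}. The criterion is invariant under rescaling of the inputs and outputs. From now on, we take $\varrho=1$, so that $\|f_*\|\le1$ and $|f_*|\le1$.

Fix $\alpha\in(0,1/4]$. A band $(L_n,U_n)$ is {\em $\eps$-accurate} if, for every $(f_*,h_*,w_*)$ satisfying A\ref{a1}--A\ref{a3},
\[
\PP\big(\forall x\in\RR^d:\ L_n(x)\le f_*(x)\le U_n(x)\ \text{ and }\ U_n(x)-L_n(x)\le2\eps\big)\ge1-\alpha .
\]
The {\em sample complexity} $n_\Gamma(\eps,d)$ is the least $n$ for which such a band exists. The midpoint of an $\eps$-accurate band has uniform error at most $\eps$ with probability at least $3/4$. Our lower bounds use only this property, so they also apply to point estimation.

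Below, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. We put
\[
L\doteq\ln(1/\eps),\qquad \Lambda\doteq d^{1/4}(L\ln d)^{3/4}.
\]

\subsection{Overview of the Results}

\begin{theorem}\label{thm:main}
Assume A\ref{a1}--A\ref{a3}. There are $c,C,\eps_0,d_0>0$, depending only on $\alpha$ and $\Gamma$, such that for all $d\ge d_0$ and $1/d\le\eps\le\eps_0$,
\begin{align*}
c\,d\,\eps^{-2}&\le n_\Gamma(\eps,d)\le C\,d\,\eps^{-2}L &&\text{if }\ \Gamma=1,\\
c\,\Lambda&\le\ln n_\Gamma(\eps,d)\le C\,\Lambda &&\text{if }\ 1<\Gamma<\infty,\\
c\,d&\le\ln n_\Gamma(\eps,d)\le C\,d &&\text{if }\ \Gamma=\infty.
\end{align*}
In the second case, one can take $\eps_0=\min\{1,\ln\Gamma\}/40$.
\end{theorem}

The six inequalities are Theorems \ref{thm:up1}--\ref{thm:low3}. Although MiNCE is given exact weights, it does not reach the first regime.

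\begin{proposition}\label{prop:mince}
Let $f_*=k_0$ and $h_*=k_0^2$. If $d\to\infty$ and $n=o(2^{d/2})$, the half-width of \eqref{eq:mince} at the origin is at least $1-o(1)$ in probability.
\end{proposition}
\begin{proof}
Here $\kappa_n\ge1$ and $y=\mathbf k_0$, so the half-width is at least $1-\hat\kappa_n$. By \eqref{eq:moments}, $\EE\|K-I\|_F^2\le n^22^{-d}\to0$ and $\EE|y|^2=n(2/3)^d\to0$. Hence $\hat\kappa_n\to0$ in probability.
\end{proof}

\begin{remark}\label{rem:noise}
Noise of constant variance makes all three regimes at least exponential. Take $f_*=\pm k_0$, $h_*=w_*=k_0^2$ and Gaussian noise of variance $\sigma^2$. The Kullback--Leibler divergence of the two data laws is $2n(2/3)^d/\sigma^2$. By Pinsker's inequality, any $\eps<1$ then requires $n\ge\sigma^2(3/2)^d/4$. Noise on the scale of $\sqrt{h_*}$ is covered by Theorem \ref{thm:up1}.
\end{remark}

\section{Inputs with Exact Weights}

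\subsection{Clipped Means and Confidence Bands}
By \eqref{eq:rep}, $y_ik_z(x_i)/h_*(x_i)$ is an unbiased estimate of $f_*(z)$. By A\ref{a3}, its second moment is at most one in every dimension. The task is to control all $z\in\RR^d$ at once, with no regularity or tail condition on $h_*$.

For $r\in(0,1]$, let $\CL_r\doteq(r/\sqrt d)\,\mathbb Z^d$, and let $\langle x\rangle$ be a point of $\CL_r$ nearest to $x$. Then $|x-\langle x\rangle|\le r/2$, so
\begin{equation}\label{eq:round}
|f_*(x)-f_*(\langle x\rangle)|\le r .
\end{equation}
Define the {\em overlap} $\Omega(z)\doteq\int|k_z|\sqrt{h_*}$, which bounds $|f_*(z)|$. Few lattice points have a large overlap.

\begin{lemma}\label{lem:count}
For every density $h_*$ and all $r,\tau\in(0,1]$, we have
$\#\{z\in\CL_r:\Omega(z)\ge\tau\}\le(2/(r\tau))^{Cd}$.
\end{lemma}
The proof is in Appendix \ref{app:count}. Let $[t]_M\doteq\max\{-M,\min\{t,M\}\}$ denote clipping at level $M$.

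\begin{lemma}\label{lem:clip}
Let $(x_i,y_i,w_i)$ be i.i.d., with input density $h_*$ and $\EE[y_i^2\mid x_i]\le h_*(x_i)$. For $z\in\CL_r$, let $Y_{z,i}=Y_z(x_i,y_i,w_i)$ satisfy $|Y_{z,i}|\le|y_ik_z(x_i)|/h_*(x_i)$. If $n\ge Cr^{-2}(d\ln(2/r)+\ln(1/\alpha))$, then, with probability at least $1-\alpha$,
\[
\sup_{z\in\CL_r}\Big|\frac1n\sum_{i=1}^n[Y_{z,i}]_{1/r}-\EE Y_{z,1}\Big|\le r .
\]
\end{lemma}
The proof is in Appendix \ref{app:clip}. We state the resulting band for any finite $\Gamma$.

\begin{theorem}\label{thm:up1}
Assume A\ref{a1}--A\ref{a3} with $\Gamma<\infty$. Let $d\ge1$, $\eps\in(0,1]$, $r=\eps/2$, and
\[
\tilde f_n(x)\doteq\frac1n\sum_{i=1}^n\Big[\frac{y_i\,k(x_i,\langle x\rangle)}{w_i}\Big]_{\Gamma/r}.
\]
If $n\ge C\eps^{-2}(d\ln(2/\eps)+\ln(1/\alpha))$, then
\[
\PP\big(\|\tilde f_n-f_*\|_\infty\le\Gamma\eps+\Gamma-1\big)\ge1-\alpha .
\]
The same holds for i.i.d.\ noisy data with $\EE[y_i\mid x_i]=f_*(x_i)$ and $\EE[y_i^2\mid x_i]\le h_*(x_i)$.
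\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:clip} to $Y_{z,i}=y_ik_z(x_i)/(\Gamma w_i)$. On its event, $\tilde f_n(z)$ is within $\Gamma r$ of $\int f_*k_z\,h_*/w_*$ for all $z\in\CL_r$. Since $|h_*/w_*-1|\le\Gamma-1$ and $\int|f_*k_z|\le1$, this integral is within $\Gamma-1$ of $f_*(z)$. Now use \eqref{eq:round}.
\end{proof}

For $\Gamma=1$, the band $\tilde f_n\pm\eps$ is $\eps$-accurate. Evaluating it at a query takes $O(nd)$ operations and no matrix inversion.

\subsection{Lower Bound}

\begin{theorem}\label{thm:low1}
For $d\ge C$ and $1/d\le\eps\le c$, we have $n_1(\eps,d)\ge c\,d/\eps^2$. The bound holds even for bands designed for one suitable density $h_*$ that is known everywhere.
\end{theorem}

The proof is in Appendix \ref{app:low1}. It uses exponentially many band-limited functions with a common modulus, obtained by complex conjugation of individual factors, as in phase retrieval \cite{walther}. These are masked by a band-limited perturbation that exploits the heavy tails of $s^2$.

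\section{Inputs with Approximate Weights}

Now let $1<\Gamma<\infty$. The guarantee of Theorem \ref{thm:up1} stops at $\Gamma-1$. To go below that level, we learn $f_*$ on a set from which $f_*(z)$ can be recovered by integration.

\subsection{Localization Away from the Zeros}
Take $z=0$, and discard every input that has a coordinate within $\delta$ of a zero of $s$. In each coordinate, this removes a fraction of order $\delta^3$ of the energy of $s$. By \eqref{eq:shannon}, it removes a fraction of order $\delta$ of the energy of every function orthogonal to $s$. So the part of $f_*$ that differs from $s$ in many more than $L/\delta$ coordinates becomes negligible. The price is a factor $e^{Cd\delta^3}$ in the sample size, and the logarithm of the remaining dimension is of order $(L/\delta)\ln d$. The two costs balance at
\[
\delta=(L\ln d/d)^{1/4},\qquad\text{where}\qquad d\delta^3=(L/\delta)\ln d=\Lambda .
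\]
The next lemma makes this precise. We write $\|\cdot\|_B$ for the norm of $L^2(B)$.

\begin{lemma}\label{lem:local}
Let $d\ge d_0(\Gamma)$, $1/d\le\eps\le1/4$ and $\gamma\doteq(\eps/112)^2/\Gamma^3$. There are a bounded set $B\subset\RR^d$, a number $\nu\in[e^{-C\Lambda},1]$, a function $q$ with $\|q\|_B\le2/\nu$, and a subspace $V\subset L^2(B)$ of dimension $D\le e^{C_\Gamma\Lambda}$, such that every $f\in\CH$ with $\|f\|\le1$ satisfies
\[
\|f\|_B\le\nu,\qquad\inf_{v\in V}\|f-v\|_B\le\gamma\nu,\qquad\Big|f(0)-\int_Bf\,q\Big|\le\frac\eps4 .
\]
\end{lemma}
The proof is in Appendix \ref{app:local}.

\subsection{Confidence Bands}
We fit $f_*$ in $V$ by weighted ridge regression. The penalty is the local norm $\|\cdot\|_B$, in place of the global norm minimized by MiNCE. It pulls the fit to zero where inputs are scarce, and by A\ref{a3} the target is small there as well.

\begin{theorem}\label{thm:up2}
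Assume A\ref{a1}--A\ref{a3} with $1<\Gamma<\infty$. For $d\ge d_0(\Gamma)$ and $1/d\le\eps\le1/4$, we have $\ln n_\Gamma(\eps,d)\le C_{\Gamma,\alpha}\,\Lambda$.
\end{theorem}
\begin{proof}
{\em The estimate at the origin.} Let $\varphi=(\varphi_1,\dots,\varphi_D)\tr$ be an orthonormal basis of $V$, extended by zero outside $B$. Put $\tau\doteq\gamma^2\nu^2/(\Gamma D)$ and $\bar w\doteq\max\{w_*,\tau|\varphi|^2\}$. The values $\bar w(x_i)$ can be computed from the data. Define
\[
\hat G\doteq\frac1n\sum_{i}\frac{\varphi(x_i)\varphi(x_i)\tr}{\bar w(x_i)},\qquad
\hat p\doteq\frac1n\sum_i\frac{y_i\,\varphi(x_i)}{\bar w(x_i)},\qquad
\hat\theta\doteq(\hat G+\gamma I)^{-1}\hat p .
\]
We estimate $f_*(0)$ by $\int_B(\hat\theta\tr\varphi)\,q$.

{\em Bias.} Let $G=\EE\hat G$, $p=\EE\hat p$, $\theta=(G+\gamma I)^{-1}p$ and $g\doteq h_*/\bar w\le\Gamma$. By the normal equations, $\theta\tr\varphi$ is the orthogonal projection of $f^\circ\doteq gf_*/(g+\gamma)$ onto $V$ in $L^2(B,(g+\gamma)dx)$.

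Where $w_*\ge\tau|\varphi|^2$, we have $g\ge1/\Gamma$, so $|f_*-f^\circ|\le\Gamma\gamma|f_*|$. Elsewhere, $|f_*-f^\circ|^2\le f_*^2\le\Gamma\tau|\varphi|^2$, and the last function has integral $\gamma^2\nu^2$. Thus $\|f_*-f^\circ\|_B\le2\Gamma\gamma\nu$, and $f^\circ$ is within $3\Gamma\gamma\nu$ of $V$. Since $\gamma\le g+\gamma\le2\Gamma$,
\[
\|\theta\tr\varphi-f_*\|_B\le\sqrt{2\Gamma/\gamma}\cdot3\Gamma\gamma\nu+2\Gamma\gamma\nu\le7\,\Gamma^{3/2}\sqrt\gamma\,\nu=\eps\nu/16 .
\]
In particular, $|\theta|\le2$.

{\em Sampling error.} We have $|y_i|\le\sqrt{\Gamma w_i}$ and $\bar w\ge\sqrt{\tau w_*}\,|\varphi|$. So all entries of the summands of $\hat G$ and $\hat p$ are bounded by $\Gamma/\tau$. Let $t\doteq\eps\nu\gamma/(48D)$. By Hoeffding's inequality, all entries of $\hat G-G$ and $\hat p-p$ are at most $t$ in absolute value, except with probability at most
\begin{equation}\label{eq:fail}
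4D^2\exp\big(-n\,t^2\tau^2/(2\Gamma^2)\big).
\end{equation}
In that case, the identity $\hat\theta-\theta=(\hat G+\gamma I)^{-1}(\hat p-p-(\hat G-G)\theta)$ gives $|\hat\theta-\theta|\le3Dt/\gamma=\eps\nu/16$. By Lemma \ref{lem:local}, the error at the origin is then at most $(\eps\nu/8)(2/\nu)+\eps/4=\eps/2$. Translating the construction gives the same guarantee at any fixed $z$.

{\em Simultaneous coverage.} Let $r\doteq\eps/(6\Gamma^2)$. Apply Lemma \ref{lem:clip}, with risk $\alpha/2$, to $Y_{z,i}=|y_ik_z(x_i)|/(\Gamma w_i)$. Note that
\[
|f_*(z)|/\Gamma^2\le\EE Y_{z,1}\le\Omega(z).
\]
At $z\in\CL_r$, we output zero if the clipped mean is at most $2r$, and the ridge estimate otherwise. On the event of the lemma, the first case implies $|f_*(z)|\le3r\Gamma^2=\eps/2$, and the second implies $\Omega(z)\ge r$.

By Lemma \ref{lem:count}, the lattice points with $\Omega(z)\ge r$ form a nonrandom set of size at most $(2/r^2)^{Cd}$. The numbers $D$, $1/t$, $1/\tau$ and $d\ln(1/r)$ are all at most $e^{C_\Gamma\Lambda}$. Hence, for $n\ge e^{C_{\Gamma,\alpha}\Lambda}$, the sum of \eqref{eq:fail} over this set is at most $\alpha/2$. Finally, at a general $x$ we use the value at $\langle x\rangle$. By \eqref{eq:round}, the uniform error is at most $\eps$.
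\end{proof}

\subsection{Band-Limited Noise}
For the converse, we need a random element of $\CH$ that looks like independent noise at the sampled inputs. Its amplitude must be large enough, relative to $k_0$, at {\em all} of them. Assume $1/d\le\eps\le\min\{1,\ln\Gamma\}/40$, and put
\[
\beta\doteq\tfrac12\min\{1,\ln\Gamma\},\qquad\mu\doteq8\eps,\qquad\ell\doteq\ln(\beta/\mu).
\]
Then $\ln2.5\le\ell\le L\le\ln d$ and $\ell\ge c_\Gamma L$. For the rest of this section, let
\[
\delta\doteq(\ell\ln d/d)^{1/4},\qquad m\doteq\lfloor\ell/(2\delta)\rfloor,\qquad p\doteq\lfloor d/(2m)\rfloor,\qquad D\doteq p^m .
\]
For large $d$, these satisfy
\begin{equation}\label{eq:par}
p\,\delta^3\ge\tfrac12\ln d,\qquad D\ge d^{m/2},\qquad m\ln d\ge c_\Gamma\Lambda .
\end{equation}

Split the coordinates into two groups, $x=(x',x'')$, each containing $m$ disjoint blocks of $p$ coordinates. In the product $\prod_js(x'_j)$, replace $s$ by $b$ at exactly one coordinate of each block. The possible choices give $D$ orthonormal functions of $x'$. Let $Z_1$ and $Z_3$ be independent linear combinations of them, with i.i.d.\ $\mathcal N(0,1/D)$ coefficients. Define $Z_2$ and $Z_4$ in the same way from $x''$, independently.

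Let $\sigma_j^2$ be the variance function of $Z_j$, and $R_j$ its covariance function. Orthonormality gives
\begin{equation}\label{eq:cov}
\int\sigma_j^2=1,\qquad\iint R_j^2=1/D .
\end{equation}
Now set
\[
Z(x)\doteq Z_1(x')Z_2(x'')+Z_3(x')Z_4(x''),\qquad\sigma(x)\doteq\sigma_1(x')\,\sigma_2(x'').
\]
Then $Z\in\CH$, $Z(0)=0$, $\int\sigma^2=1$, and $\sigma>0$ almost everywhere. The variable $Z(x)/\sigma(x)$ has characteristic function $1/(1+t^2)$, so it has the Laplace density $e^{-|\xi|}/2$. Shifting this density changes it by a bounded factor, which errors in the weights can absorb.

\begin{lemma}\label{lem:var}
Let $\mathcal G\doteq\{x:\mu|k_0(x)|\le\beta\sigma(x)\}$ and $\tau\doteq\int_{\mathcal G^c}k_0^2$. For large $d$, we have $\int_{\mathcal G^c}\sigma^2\le\tau\le d^{-cm}$.
\end{lemma}
The proof is in Appendix \ref{app:var}. It is where the simple zeros of $s$ enter the lower bound.

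\subsection{Lower Bound}

\begin{theorem}\label{thm:low2}
Let $1<\Gamma<\infty$. For $d\ge d_0(\Gamma)$ and $1/d\le\eps\le\min\{1,\ln\Gamma\}/40$, we have $\ln n_\Gamma(\eps,d)\ge c_\Gamma\Lambda$.
\end{theorem}
\begin{proof}
Let $n=\lceil d^{c_0m}\rceil$, with $c_0>0$ so small that $n^5\le D$ and $n^2\tau\le1$ for large $d$. By \eqref{eq:par}, it suffices to show that no $\eps$-accurate band exists for this $n$. All limits are taken as $d\to\infty$, uniformly in $\eps$.

{\em Two priors.} For $\varsigma\in\{-1,1\}$, put $\omega\doteq\mu k_0/\sigma$ and
\[
f_*\doteq\frac{\varsigma\mu k_0+Z}4,\qquad\xi\doteq\frac{4f_*}\sigma,\qquad w_*\doteq\frac{\sigma^2(1+\xi^2)}3,\qquad
\tilde h\doteq w_*\exp\big(\mathbb I_{\mathcal G}\,(|\xi-\varsigma\omega|-|\xi|)\big).
\]
Let $S\doteq\int\tilde h$ and $h_*\doteq\tilde h/S$. Then $f_*(0)=2\varsigma\eps$. The weight $w_i=(\sigma(x_i)^2+16y_i^2)/3$ is the same function of $(x_i,y_i)$ under both priors.

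On $\mathcal G$ we have $|\omega|\le\beta$. So, if $|\ln S|\le\beta$, then $|\ln(w_*/h_*)|\le2\beta\le\ln\Gamma$ and $h_*\ge w_*/e\ge f_*^2$. In that case, A\ref{a1}--A\ref{a3} hold.

For fixed $x\in\mathcal G$, the density of $\xi(x)$ is $e^{-|\xi-\varsigma\omega(x)|}/2$. Multiplied by $\tilde h(x)$, it becomes
\begin{equation}\label{eq:same}
\sigma(x)^2\,(1+\xi^2)\,e^{-|\xi|}/6 .
\end{equation}
This does not depend on $\varsigma$, and its integral over $\xi$ is $\sigma(x)^2$. We show that the data are close in total variation to an i.i.d.\ sample from \eqref{eq:same}.

{\em Normalization.} Outside $\mathcal G$ we have $\EE\tilde h=\sigma^2+\mu^2k_0^2/3$. Therefore $\EE S=1+\mu^2\tau/3$.

The derivative of $\tilde h/\sigma^2$ with respect to $\xi$ is bounded by $C(1+|\xi|)$, since the exponent varies only for $|\xi|\le\beta$. By the Cauchy--Schwarz inequality,
\[
|S(Z)-S(Z')|\le C(1+\|Z\|+\|Z'\|)\,\|Z-Z'\| .
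\]
Write all the Gaussian coefficients as $\zeta/\sqrt D$, with $\zeta$ standard normal in $\RR^{4D}$. Then $\|Z\|\le|\zeta|^2/D$, and the derivative of $\zeta\mapsto Z$ has norm at most $2|\zeta|/D$. Hence $|\nabla S|\le C(1+|\zeta|^2/D)\,|\zeta|/D$.

The Maurey--Pisier inequality \cite{pisier} states that $\|F-\EE F\|_{L^n}\le C\sqrt n\,\|\nabla F\|_{L^n}$ for $n\ge2$ and any locally Lipschitz function $F$ of a standard normal vector. As $n\le D$, it yields
\[
\|S-1\|_{L^n}\le C\sqrt{n/D}+\tau=o(1/n).
\]
Thus, A\ref{a1}--A\ref{a3} hold with prior probability $1-o(1)$, and
\begin{equation}\label{eq:norm}
\EE|S^n-1|\le(1+\|S-1\|_{L^n})^n-1\to0 .
\end{equation}

{\em Approximate independence.} Let $N(x)\doteq(Z_j/\sigma_j)_{j\le4}$, evaluated at $x$. Then $\tilde h(x)=H_\varsigma(x,N(x))$ for a nonrandom function $H_\varsigma$. Let $P_\varsigma$ be the joint law of $(x_i,N(x_i))_{i\le n}$, averaged over the prior. By \eqref{eq:norm}, it is within $o(1)$ in total variation of the measure
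\[
\tilde P_\varsigma\doteq\prod_{i=1}^nH_\varsigma(x_i,N_i)\ \,\mathcal N(0,\Sigma)(dN)\ dx_1\cdots dx_n .
\]
Here $\Sigma$ is the $4n\times4n$ prior correlation matrix of $(N(x_i))_{i\le n}$ at fixed inputs.

Let $Q_\varsigma$ be the same measure with $\Sigma$ replaced by $I$ and all inputs restricted to $\mathcal G$. It is a product measure, and by \eqref{eq:same} each factor has input marginal $\sigma^2\mathbb I_{\mathcal G}$. So its mass lies in $[1-n\tau,1]$. From \eqref{eq:cov} and the bound $H_\varsigma\le C\sigma^2(1+|N_i|^4)$ on $\mathcal G$, we get
\[
\int\|\Sigma-I\|_F^2\,dQ_\varsigma\le4n^2/D,\qquad\int|N|^2\,dQ_\varsigma\le Cn .
\]
If $\|\Sigma-I\|_F\le1/2$, the logarithm of the density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,I)$ is at most $\|\Sigma-I\|_F\,(4n+|N|^2)$ in absolute value. Since $n^2/\sqrt D\to0$, Markov's inequality shows that $\tilde P_\varsigma\ge(1-o(1))\,Q_\varsigma$ on a set of $Q_\varsigma$-mass $1-o(1)$. Both total masses tend to one. Hence $P_\varsigma$ and $Q_\varsigma$ are within $o(1)$ in total variation.

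{\em Conclusion.} The data are a fixed function of $(x_i,\xi(x_i))_{i\le n}$. By \eqref{eq:same}, this vector has the same distribution under $Q_1$ and $Q_{-1}$. So no rule identifies $\varsigma$ with average probability above $1/2+o(1)$. The sign of the midpoint of an $\eps$-accurate band at the origin would do so with probability at least $3/4-o(1)$.
\end{proof}

\section{Inputs without Weights}

\subsection{Abstract Regions}
Without weights, we keep the interpolants that satisfy A\ref{a3} for some density compatible with the inputs. For a density $h$, let $T_h\doteq\int(k_x\otimes k_x)\,h(x)\,dx$, so that $\langle T_hu,u\rangle=\int u^2h$ for $u\in\CH$. Let $\hat T\doteq\frac1n\sum_ik_{x_i}\otimes k_{x_i}$. Define $\mathcal D_n$ as the set of $f\in\CH$ that interpolate the data and satisfy $f^2\le h$ for some density $h$ with $\|T_h-\hat T\|\le(n\alpha)^{-1/2}$.

\begin{theorem}\label{thm:up3}
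Assume A\ref{a1} and A\ref{a3}. For all $n$ and $d$, the pointwise envelope of $\mathcal D_n$ has coverage at least $1-\alpha$ and half-width at most $(4^d/(n\alpha))^{1/8}$. Hence $n_\infty(\eps,d)\le\lceil4^d/(\alpha\eps^8)\rceil$.
\end{theorem}
\begin{proof}
In the Hilbert--Schmidt norm, $\EE\|\hat T-T_{h_*}\|^2\le1/n$. Markov's inequality gives the coverage.

Let $f,f'\in\mathcal D_n$, with densities $h,h'$, and let $u=(f-f')/2$. Then $\|u\|\le1$, $\langle\hat Tu,u\rangle=0$ and $u^2\le(h+h')/2$. Therefore
\[
\int u^4\le\tfrac12\langle(T_h+T_{h'})u,u\rangle\le(n\alpha)^{-1/2}.
\]
The spectrum of $u^2$ lies in $[-2\pi,2\pi]^d$, so $u(x)^4\le2^d\int u^4$ for every $x$.
\end{proof}

\subsection{Lower Bound}
An unknown density can place half of its mass near points where the target has been made to imitate a different function. The observer cannot tell which half of the sample is representative. This obstruction is familiar from learning with untrusted data \cite{csv}. Here, both halves must be exact values of one band-limited function.

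\begin{theorem}\label{thm:low3}
For $d\ge C$ and $\eps\le1/4$, we have $n_\infty(\eps,d)\ge e^{cd}$.
\end{theorem}
\begin{proof}
Let $Z$ be a centered Gaussian element of $\CH$ with covariance operator $T_{k_0^2}$, whose trace is one. Its variance function is
\[
\sigma(x)^2=\int k(x,z)^2k_0(z)^2\,dz>0 .
\]
Its correlation function is a product of $d$ identical univariate factors. By the strict Cauchy--Schwarz inequality, each factor has absolute value below one off the diagonal. So the squared correlation at two independent points drawn from $k_0^2$ has mean $\vartheta^d$, for an absolute constant $\vartheta<1$. Take $n=\lceil e^{cd}\rceil$, with $c$ so small that $n^2\vartheta^d\to0$ and $n^9(2/3)^d\to0$. Put $M=n^3$.

{\em Two priors.} Draw $z_1,\dots,z_M$ i.i.d.\ from $k_0^2$, independently of $Z$. For $\varsigma\in\{-1,1\}$, let
\[
u\doteq\frac Zn-2\varsigma\sum_{l=1}^Mk_0(z_l)\,k_{z_l},\qquad f_*\doteq\frac{\varsigma k_0+u}2,\qquad
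h_*\doteq\frac{k_0^2+u^2+(1-\|u\|^2)\,p_r}2 .
\]
Here $p_r$ is the average of the uniform densities on the balls of radius $r$ around the $z_l$. By \eqref{eq:moments}, $\EE\|u\|^2\le n^{-2}+4M^2(2/3)^d=o(1/n)$. Hence, with probability $1-o(1)$, $h_*$ is a density, $f_*^2\le h_*$, and $f_*(0)=\varsigma/2+o(1)$. It remains to show that the two data laws are within $o(1)$ in total variation.

{\em Reduction.} At a cost of $o(1)$, we may sample the inputs from $(k_0^2+p_r)/2$, which does not involve $Z$. Give input $i$ the hidden label $t_i=1$ if it comes from $k_0^2$, and $t_i=-1$ if it comes from $p_r$. At a further cost of $n^2/M$, we may draw the balls without replacement. Define $\Delta_i$ by
\begin{equation}\label{eq:planted}
2y_i=\varsigma\,t_i\,k_0(x_i)+Z(x_i)/n+\Delta_i .
\end{equation}
The inputs, the labels and the $\Delta_i$ are independent of $Z$.

{\em The case $r=0$.} The inputs are i.i.d.\ from $k_0^2$ and independent of the labels. Moreover, $\Delta_i=-2\varsigma\sum_l'k_0(z_l)k(x_i,z_l)$, where the sum omits the index $l$ from which $x_i$ was drawn, if there is one. For each retained index, $z_l$ is independent of $x_i$, so $\EE[k(x_i,z_l)^2/\sigma(x_i)^2]=1$. The Cauchy--Schwarz and Markov inequalities give
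\[
n^2\sum_i\frac{\Delta_i^2}{\sigma(x_i)^2}\le4n^2\sum_lk_0(z_l)^2\ \sum_i{\sum_l}'\,\frac{k(x_i,z_l)^2}{\sigma(x_i)^2}=O_{\PP}\big(n^3M^2(2/3)^d\big)\to0 .
\]
The correlation matrix of $(Z(x_i))_{i\le n}$ differs from $I$ by $O_{\PP}(n\vartheta^{d/2})$ in the Frobenius norm. So, conditionally on everything but $Z$, deleting the $\Delta_i$ from \eqref{eq:planted} shifts a Gaussian vector by $o_{\PP}(1)$ in its Mahalanobis norm. This changes the data law by $o(1)$. After the deletion, the law does not depend on $\varsigma$, because the $\varsigma t_i$ are fair signs independent of the inputs and of $Z$.

{\em Positive radius.} Fix $d$ and let $r\to0$. The law of the labels and inputs converges in total variation, by continuity of translation in $L^1$. Under the natural coupling, the $\Delta_i$ and the covariance matrix converge almost surely. So the same estimates hold for a sufficiently small $r=r(d)>0$.
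\end{proof}

\section{Conclusions}
We studied the worst-case sample complexity of simultaneous confidence bands for band-limited functions, with noise-free outputs, a box-shaped spectrum and the condition $f_*^2\le\varrho\,h_*$. For a small fixed accuracy relative to the a priori half-width, it is linear in the dimension with exact weights, $\exp(\Theta(d^{1/4}\ln^{3/4}d))$ with approximate weights, and exponential without weights. In high dimension, knowledge of the sampling density is therefore decisive, and it should be used in the center of the band as well as in the norm bound.

The linear bound is informative when the density is well matched to the target. For a poorly matched density, $\varrho$ can itself be exponentially larger than $\|f_*\|^2$.

We did not determine whether the factor $\ln(1/\eps)$ is needed in the first regime, nor the constants in the other two exponents. The lower bound of Theorem \ref{thm:low2} uses the fact that $w_*$ is seen only at the sampled inputs. If the whole function $w_*$ is given, Theorem \ref{thm:up2} still applies, but we do not know whether it is sharp.

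\appendices

\section{Proof of Lemma \ref{lem:count}}\label{app:count}
Let $A(t)\doteq\int|s(u)\,s(u-t)|\,du$. This function is continuous, is below one for $t\ne0$, and is $O(\ln|t|/|t|)$ at infinity. Since $|s|$ has a square-integrable weak derivative, $1-A(t)\sim\frac12\|s'\|^2t^2$ as $t\to0$. Hence $A(t)\le(1+t^2)^{-c_1}$ for some $c_1>0$, and
\[
\int|k_z\,k_{z'}|=\prod_jA(z_j-z'_j)\le(1+|z-z'|^2)^{-c_1}.
\]
This is at most $\tau^2/2$ when $|z-z'|\ge R\doteq(2/\tau^2)^{1/(2c_1)}$.

Suppose that $J$ points with $\Omega\ge\tau$ have mutual distances at least $R$. Summing over these points and using $\|\sqrt{h_*}\|=1$, we get
\[
J^2\tau^2\le\Big\|\sum_z|k_z|\Big\|^2\le J+J^2\tau^2/2 .
\]
So $J\le2/\tau^2$, and $\{\Omega\ge\tau\}$ is covered by at most $2/\tau^2$ balls of radius $R$.

A ball of radius $t$ has volume at most $(t\sqrt{2\pi e/d})^d$. The lattice cells have volume $(r/\sqrt d)^d$ and circumradius $r/2$. Thus each covering ball contains at most $(7R/r)^d$ lattice points. \qed

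\section{Proof of Lemma \ref{lem:clip}}\label{app:clip}
We have $\EE Y_{z,1}^2\le1$ and $\EE|Y_{z,1}|\le\Omega(z)$. Since $(|y|-1/r)_+\le ry^2/4$, clipping changes the mean by at most $r/4$. By Bernstein's inequality, the error at a fixed $z$ exceeds $r$ with probability at most $2e^{-nr^2/8}$.

Let $\tau_0\doteq(r/(2e))^2$. By Lemma \ref{lem:count}, at most $e^{Cd\ln(2/r)}$ lattice points have $\Omega\ge\tau_0$. Their total failure probability is at most $\alpha/2$.

Now let $\Omega(z)<\tau_0$, and put $t\doteq nr^2/2$. Then $|\EE Y_{z,1}|\le r/2$, so failure at $z$ implies $\sum_ir\,|[Y_{z,i}]_{1/r}|>t$. The summands lie in $[0,1]$, and their sum has mean at most $nr\,\Omega(z)$. By Chernoff's bound, this event has probability at most
\[
(2e\,\Omega(z)/r)^t\le\Omega(z)^{t/2}.
\]
Group these points according to $2^{-j-1}<\Omega(z)\le2^{-j}$, $j\ge1$. By Lemma \ref{lem:count}, their total failure probability is at most
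\[
\sum_{j\ge1}(2^{j+2}/r)^{Cd}\,2^{-jt/2}\le\sum_{j\ge1}2^{-jt/4}\le\alpha/2,
\]
if the constant in the condition on $n$ is large enough. \qed

\section{Proof of Theorem \ref{thm:low1}}\label{app:low1}
Write $x=(u,v)\in\RR^p\times\RR^q$, with $p=\lfloor d/2\rfloor$ and $q=d-p$.

{\em Step 1: Signals with a common envelope.} For $a\in\{-1,1\}^q$, let
\[
F_a(v)\doteq\operatorname{Im}\prod_{j=1}^q\big(s(v_j)+\mathrm i\,a_j\,q^{-1/2}\,b(v_j)\big).
\]
The modulus of the product does not depend on $a$. From $s(t)=1-\pi^2t^2/6+O(t^4)$ and $\psi(t)=t+O(t^2)$, we obtain, uniformly in $a,a'\in\{-1,1\}^q$,
\[
F_a(q^{-1/2}a')=e^{-\pi^2/6}\sin\big(\langle a,a'\rangle/q\big)+O(q^{-1/2}).
\]
The Varshamov--Gilbert argument \cite{tsybakov} gives a set $\mathcal A\subset\{-1,1\}^q$ with $|\mathcal A|\ge e^{cd}$ and $\langle a,a'\rangle\le q/2$ for distinct members. Since $e^{-\pi^2/6}(\sin1-\sin\frac12)>1/15$, for large $d$,
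\begin{equation}\label{eq:sep}
(F_a-F_{a'})(q^{-1/2}a)\ge1/15\qquad\text{for distinct }a,a'\in\mathcal A .
\end{equation}

{\em Step 2: A mask.} Let $\tilde s(t)\doteq s((1-1/p)t)$ and $\chi(t)\doteq\sin^2(\pi t/(2p))$. Both $\tilde s$ and $\tilde s\chi$ belong to $\CH_1$. Also, $\|\tilde s\|^2=(1-1/p)^{-1}$ and $\int\tilde s^2\chi\le2/p$. For $\theta\in[-1,1]^p$, define
\begin{align*}
f_{a,\theta}(u,v)&\doteq\prod_{j\le p}\tilde s(u_j)\,\Big(F_a(v)+\prod_{j\le q}s(v_j)\cdot\sum_{j\le p}\theta_j\chi(u_j)\Big),\\
g(u,v)&\doteq\prod_{j\le p}|\tilde s(u_j)|\,(1+\chi(u_j))\ \prod_{j\le q}\big(s(v_j)^2+b(v_j)^2/q\big)^{1/2}.
\end{align*}
Then $f_{a,\theta}\in\CH$, $|f_{a,\theta}|\le g$, $1\le\|g\|\le C$ and $f_{a,\theta}(0,v)=F_a(v)$.

{\em Step 3: Many copies.} Let $M\doteq\lfloor c_1/\eps^2\rfloor\ge1$. For $l\le M$, put $z_l\doteq(lT,0,\dots,0)$, where $T$ is large. Define
\[
g_T\doteq\sum_lg(\cdot-z_l),\qquad h_*\doteq\frac{g_T^2}{\|g_T\|^2},\qquad f_*\doteq\frac1{\|g_T\|}\sum_lf_{a_l,\theta_l}(\cdot-z_l).
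\]
Then A\ref{a3} holds, and $h_*$ does not depend on the parameters. Let the $a_l\in\mathcal A$ and the $\theta_l\in[-1,1]^p$ be independent and uniform.

As $T\to\infty$, the inner products between different translates of $g$ tend to zero. So do the values of one translate at a fixed offset from the center of another. In particular, $\|g_T\|^2\to M\|g\|^2$. By \eqref{eq:sep}, for small $c_1$ and large $T$, targets with different $(a_1,\dots,a_M)$ are more than $2\eps$ apart in the uniform norm. So an $\eps$-accurate band identifies $(a_1,\dots,a_M)$ with probability at least $3/4$. We show that this is impossible for $n=\lfloor c_2dM\rfloor$ with a small $c_2$.

Condition on the inputs. Given the $a_l$, the output vector is an affine function of $(\theta_l)_l$, whose $n\times pM$ matrix does not depend on the $a_l$. If $\Delta\ne0$ is an $n\times n$ minor of this matrix, the outputs have a density bounded by $2^{-n}/|\Delta|$. They lie in a box of volume $2^n\prod_i\sqrt{h_*(x_i)}$. Hence the conditional probability of correct identification is at most
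\begin{equation}\label{eq:decode}
W\,|\mathcal A|^{-M},\qquad\text{where}\qquad W\doteq|\Delta|^{-1}\prod_i\sqrt{h_*(x_i)} .
\end{equation}
It suffices to choose $\Delta$ so that $W\le e^{Cn}$ with probability at least $0.8$. The probability of correct identification is then at most $0.2+e^{Cn-cdM}<3/4$.

{\em Step 4: The minor.} As $T\to\infty$, the total variation distance between $h_*$ and the uniform mixture of the translates of $g^2/\|g\|^2$ tends to zero. So we may take $x_i=z_{l_i}+(u_i,v_i)$, with $l_i$ uniform and $(u_i,v_i)$ drawn from the product density $g^2/\|g\|^2$. Since $M\le d^2$, Chernoff's bound shows that no index $l$ occurs more than $p/2$ times, with probability $1-o(1)$ as $d\to\infty$. Condition on such indices.

For each $l$, apply Gaussian elimination to the matrix $(\chi(u_{ij}))$, whose rows are the $i$ with $l_i=l$. Process the rows in order, and each time take as pivot a largest remaining entry of the row. Let $P_i$ be its absolute value.

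The candidates in row $i$ have the form $\chi(u_{ij})-\lambda_j$, where $j$ ranges over at least $p/2$ unused columns. The numbers $\lambda_j$ depend only on the earlier rows and on the entries of row $i$ in the used columns. Given those, the unused $u_{ij}$ are still i.i.d.

Let $3/p^2\le\tau\le1/16$ and $t\doteq2p\sqrt\tau$. Then $\chi\le\tau$ on $[-1,1]$ and $\chi\ge4\tau$ on $[t,2t]$. Each of these two intervals has probability at least $c/t$. For any $\lambda_j$, the inequality $|\chi-\lambda_j|>\tau$ holds throughout one of them. Therefore, given the earlier rows,
\[
\PP(P_i\le\tau)\le(1-c/t)^{p/2}\le e^{-c/\sqrt\tau}.
\]
It follows that all pivots exceed $3/p^2$, except with probability at most $ne^{-cp}=o(1)$. It also follows that $\EE\min\{\ln^+(1/P_i),\ln(p^2/3)\}\le C$.

Let $\Delta$ be the minor formed by the pivot columns. As $T\to\infty$, its off-diagonal blocks vanish, and
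\[
W\to\prod_i\frac{E_i}{P_i},\qquad E_i\doteq\prod_{j\le p}(1+\chi(u_{ij}))\prod_{j\le q}\big(1+\psi(v_{ij})^2/q\big)^{1/2}\ge1 .
\]
Moreover,
\[
\EE\ln E_i\le4p\int\tilde s^2\chi+\frac12\int s^2\psi^2+\frac12\int b^2\ln(1+\psi^2)\le C .
\]
By Markov's inequality, the limit of $W$ is at most $e^{Cn}$ with probability at least $0.9$. Taking $T$ large gives the bound required in \eqref{eq:decode}. \qed

\section{Proof of Lemma \ref{lem:local}}\label{app:local}
Let $\delta=(L\ln d/d)^{1/4}$. As $1\le L\le\ln d$, both $\delta$ and $d\delta^5$ tend to zero, uniformly in $\eps$.

{\em Step 1: One variable.} Let $E\doteq\RR\setminus\bigcup_{j\ne0}[j-\delta,j+\delta]$. By \eqref{eq:shannon}, for $u\in\CH_1$,
\[
\int_Eu^2=\langle Tu,u\rangle,\qquad T\doteq(1-2\delta)I+A,\qquad Au\doteq\int_{-\delta}^\delta u(t)\,s(\cdot-t)\,dt .
\]
The operator $A$ is the time and frequency limiting operator of \cite{sp}. It is positive and has trace $2\delta$. From $\|s(\cdot-t)+s(\cdot+t)-2s\|\le\pi^2t^2$ and $|s(t)-1|\le Ct^2$, we get
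\begin{equation}\label{eq:almost}
\|(2\delta I-A)\,s\|\le C\delta^3 .
\end{equation}
So the largest eigenvalue of $A$ is at least $2\delta-C\delta^3$, and the others sum to at most $C\delta^3$. Let $\phi$ be a unit eigenvector for the largest one, and let $\lambda$ be the corresponding eigenvalue of $T$. For small $\delta$,
\begin{equation}\label{eq:gap}
1-C\delta^3\le\lambda\le1,\qquad(1-2\delta)\lambda I\preceq T\preceq(1-\delta)\lambda I\quad\text{on }\phi^\perp .
\end{equation}
On $\phi^\perp$ we have $2\delta I-A\succeq\delta I$. By \eqref{eq:almost}, the component of $s$ in $\phi^\perp$ has norm at most $C\delta^2$.

Let $q_1\doteq T^{-1}s$. Then $u(0)=\langle Tu,q_1\rangle=\int_Eu\,q_1$ for all $u\in\CH_1$. By \eqref{eq:gap},
\[
1\le\int_Eq_1^2=\langle s,T^{-1}s\rangle\le\lambda^{-1}(1+C\delta^5).
\]
Finally, $(1-2\delta)q_1=s-Aq_1$ and $|q_1|\le\|q_1\|\le2$. Hence $|q_1(t)|\le C/|t|$ for $|t|\ge1$.

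{\em Step 2: Tensor products.} Put
\[
\nu\doteq\lambda^{d/2}\ge e^{-C\Lambda},\qquad q\doteq q_1^{\otimes d},\qquad R\doteq d^4,\qquad B\doteq(E\cap[-R,R])^d .
\]
For $f,f'\in\CH$, we have $\int_{E^d}ff'=\langle T^{\otimes d}f,f'\rangle$. So, if $\|f\|\le1$,
\[
\|f\|_{E^d}\le\nu,\qquad f(0)=\int_{E^d}f\,q,\qquad\|q\|_{E^d}\le\nu^{-1}(1+C\delta^5)^{d/2}\le2/\nu .
\]
The decay of $q_1$ gives $\|q\|^2_{E^d\setminus B}\le Cd/(R\nu^2)$. Therefore $|f(0)-\int_Bfq|\le Cd^{-3/2}\le\eps/4$ for large $d$.

{\em Step 3: The subspace.} Decompose $f$ orthogonally as
\[
f=\sum_{J\subseteq\{1,\dots,d\}}f_J\otimes\phi^{\otimes J^c},\qquad f_J\in(\phi^\perp)^{\otimes J}.
\]
The operator $T^{\otimes d}$ preserves each of these subspaces. By \eqref{eq:gap}, its norm on the one indexed by $J$ is at most $\nu^2(1-\delta)^{|J|}$. Let $m\doteq\lceil2\delta^{-1}\ln(2/\gamma)\rceil\le C_\Gamma L/\delta$. The sum of the terms with $|J|>m$ then has norm at most $\nu(1-\delta)^{m/2}\le\gamma\nu/2$ in $L^2(B)$.

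For $|J|\le m$, replace $f_J$ by its Taylor polynomial of total degree below $N\doteq d^6$. Expanding the exponential in the Fourier inversion formula bounds the error on $[-R,R]^J$ by $(\pi dR)^N/N!\le2^{-N}$. The total error in $L^2(B)$ is at most $2^d(2R)^{d/2}2^{-N}$, which is below $\gamma\nu/2$ for large $d$.

We can thus take $V$ to be the span of the functions $P\otimes\phi^{\otimes J^c}$, restricted to $B$, where $|J|\le m$ and $P$ is a polynomial of degree below $N$ in the variables of $J$. Its dimension is at most $(1+dN)^m\le d^{8m}\le e^{C_\Gamma\Lambda}$. \qed

\section{Proof of Lemma \ref{lem:var}}\label{app:var}
Outside $\mathcal G$, we have $\sigma<(\mu/\beta)|k_0|\le|k_0|$. This gives the first inequality.

For the second, let $X_l$ be the average of $\psi(x_j)^2$ over the $l$-th block. By construction,
\[
\sigma^2=k_0^2\prod_{l=1}^{2m}X_l .
\]
Draw $x$ from $k_0^2$. The $X_l$ are then independent, and $\EE\psi(x_j)^2=\|b\|^2=1$.

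For $t\ge2$, the event $|\psi(x_j)|>t$ implies $|x_j-1|\le2/t$. As $s$ has a simple zero at $1$, we get $\PP(|\psi(x_j)|>t)\le Ct^{-3}$. Hence, for all $\lambda>0$,
\[
\EE e^{-\lambda\psi^2}\le1-\lambda+\EE\min\{\lambda\psi^2,\lambda^2\psi^4\}\le\exp(-\lambda+C\lambda^{3/2}).
\]
Chernoff's bound with $\lambda=ct^2$ gives $\PP(X_l\le1-t)\le\exp(-2c_1pt^3)$ for all $t>0$, with an absolute $c_1>0$. Put $Y_l\doteq(1-X_l)_+$. Then $\EE\exp(c_1pY_l^3)\le2$. By independence and \eqref{eq:par},
\[
\PP\Big(\sum_{l=1}^{2m}Y_l^3>2m\delta^3\Big)\le4^m\exp(-2c_1mp\,\delta^3)\le d^{-cm}.
\]

Outside this event, $\max_lY_l\le(\ell\delta^2)^{1/3}\le1/2$ for large $d$. By H\"older's inequality, $\sum_lY_l\le2m\delta\le\ell$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, we obtain $\prod_lX_l\ge e^{-2\ell}=(\mu/\beta)^2$. This means that $x\in\mathcal G$. \qed

\end{document}
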